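# Multi-Objective LQR with Sparse Linear Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many single-objective problems must be solved to approximate the Pareto front of a linear quadratic regulator (LQR) with $m$ objectives. The known guarantee, due to Jadbabaie, Shah, and Sinclair, uses exponentially many solves in $m$ and depends on closed-loop stability margins. We consider any stabilizable system whose cost matrices have eigenvalues in $[1,\kappa]$. We show that a fixed lattice of $m^{O(\kappa^3/\epsilon)}$ weight vectors, with small negative entries allowed, matches every Pareto-optimal controller in every objective up to relative error $\epsilon$. For fixed $\kappa\ge3$, no set of controllers of the same size improves the worst-case error by more than a constant factor. Nonnegative weights achieve the same rate for approximate domination, and lose at most a factor $O(\sqrt{\log m})$ in two-sided error. Under certainty equivalence with a sufficiently accurate model, the domination error grows only quadratically with the model error.

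## 1. Introduction

A controller for a vehicle, a building, or a power network is rarely judged by one number. Tracking, effort, and wear all matter, and in a shared system each user or region may bring a cost of its own. The number of objectives then grows with the system. When no ranking is agreed in advance, a designer can offer a finite menu of controllers that represents the Pareto front.

The usual way to build this menu is to minimize weighted sums of the objectives over a grid of weights. A fine grid is exponentially large in the number of objectives, which appears to confine the method to a handful of them. We show that a much coarser grid suffices for linear quadratic control with well-conditioned costs, and we determine how coarse it can be.

### 1.1. Our Contributions

Our starting point is Theorem 2 of Jadbabaie et al. (2024). It solves an LQR problem at each of the $O(\epsilon^{-m})$ points of an $\ell_1$ $\epsilon$-net of the weight simplex, and approximates the front in every objective with error

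$$
O(1)\,\sigma^2n\,\Gamma^{29}\frac{\bar\tau^8}{(1-\bar\gamma^2)^4}\,\epsilon,
\qquad\text{provided}\qquad
\epsilon\le O(1)\frac{(1-\bar\gamma^2)^4}{\bar\tau^4}\Gamma^{-17}. \tag{1}
$$

Here $n$ is the state dimension, $\sigma^2$ is the noise variance, $\Gamma$ bounds the norms of the data and the solutions, and $\bar\gamma,\bar\tau$ are stability margins. The authors leave open whether the constants can be tightened and whether the exponential dependence on $m$ can be reduced. We answer both questions under their assumptions of stabilizable dynamics and positive definite costs.

**Approximation guarantee** (Theorem 2). For every integer $k\ge1$, a lattice of at most $m^{4k}$ signed weights has error at most $15\sigma^2n\Gamma^3/k$. No stability margin or smallness condition appears. The nonnegative lattice has at most $m^k$ points and returns only Pareto-optimal controllers. It dominates the front up to $\sigma^2n\Gamma^3/k$, and its two-sided error is $O(\sigma^2n\Gamma^3\min\{k^{-1/2},\sqrt{\log m}/k\})$.

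**Lower bounds** (Theorem 3). On instances of bounded conditioning and cost, the rate $1/k$ is optimal among all sets of controllers of the same size, for all $m$ and $k$. The two-sided rate of the nonnegative lattice is optimal among fixed nonnegative grids when $m>1024k^2$. The best possible coefficient of $\epsilon$ in (1) is of order $\sigma^2n\Gamma^3$. Exponentially many controllers can be necessary once the condition number is of order $m$.

**Certainty equivalence under unknown dynamics** (Theorem 4). A model error $\eta\le\Gamma^{-3/2}/64$ adds $O(\sigma^2n\Gamma^{9/2}\eta)$ to the two-sided error of the nonnegative lattice, and $O(\sigma^2n\Gamma^6\eta^2)$ to its domination error.

### 1.2. Related Work

We draw on multi-objective control, sparse approximation, and robust LQR. The standard LQR facts that we use are in Anderson and Moore (2007).

**Approximating the Pareto frontier.** That weighted sums generate the LQR front is classical (Mäkilä 1989, Khargonekar and Rotea 1991). To our knowledge, (1) is the best previous discretization guarantee specific to this problem. General constructions of approximate Pareto sets have size bounds exponential in $m$ (Papadimitriou and Yannakakis 2000, Diakonikolas and Yannakakis 2008, Compton et al. 2026). Jiang et al. (2026) place weights adaptively, with guarantees for two objectives. The nonnegative lattice is a standard design (Das and Dennis 1998), and Bomze and de Klerk (2002) showed that it minimizes a single quadratic over the simplex with error $O(1/k)$. We need one lattice point to control all $m$ objectives at once.

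**Sparse approximation and discrepancy.** We use three known rounding techniques. The first is Maurey's sampling argument (Pisier 1981). The second is an exchange argument modeled on coreset constructions (Bădoiu and Clarkson 2008, Clarkson 2010), whose standard hard instance also underlies one of our lower bounds. The third is repeated halving (Lovász et al. 1986) with the theorem of Banaszczyk (1998), as in Phillips and Tai (2020), Karnin and Liberty (2019), and Reis and Rothvoss (2022). Liberty et al. (2026) concatenate vectors to balance several sums together, as we do. These halving results approximate averages, whereas our losses depend on the weights through the solution of a control problem.

**Data-driven control.** Mania et al. (2019) proved that certainty equivalence has quadratic suboptimality for one objective. Simchowitz and Foster (2020) expressed such bounds through the norm of the Riccati solution, and Newton et al. (2026) give frequency-domain Riccati perturbation bounds. We work with closed-loop responses and their resolvent identity, following system level synthesis (Anderson et al. 2019).

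## 2. Preliminaries and Notation

Throughout, $m\ge2$ and $k\ge1$ are integers, $[m]=\{1,\dots,m\}$, and $\Delta\subset\mathbb R^m$ is the probability simplex with vertices $e_i$. Matrices and operators carry the operator norm. The symbols $O(1)$ and $c$ stand for positive absolute constants.

### 2.1. Multi-Objective LQR

The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^d$ obey $x_{t+1}=Ax_t+Bu_t+\xi_t$, with independent noise $\xi_t\sim N(0,\sigma^2I)$ and $\sigma>0$. Let $\mathcal S$ be the set of gains $K$ for which $A+BK$ has spectral radius below one. Under $u_t=Kx_t$ with $K\in\mathcal S$, objective $i$ is

$$
\mathcal L_i(K)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(x_t^\top Q_ix_t+u_t^\top R_iu_t\big).
$$

We write $\vec{\mathcal L}=(\mathcal L_1,\dots,\mathcal L_m)$ and $C_i=\operatorname{diag}(Q_i,R_i)$.

**Assumption 1.** *The pair $(A,B)$ is stabilizable, and $C_i\succeq I$ for all $i$. We set $\kappa=\max_i\|C_i\|$.*

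This is the assumption of Jadbabaie et al. (2024). Positive definite costs satisfy it after each objective is rescaled, and $\kappa$ can then be taken to be the largest condition number among the $C_i$.

For $K\in\mathcal S$ and a cost $(Q,R)$, the *cost-to-go matrix* is $\sum_{t\ge0}(L^t)^\top(Q+K^\top RK)L^t$, where $L=A+BK$. The average cost is $\sigma^2$ times its trace. If $Q,R\succ0$, the discrete algebraic Riccati equation has a unique solution $P\succeq0$, and the gain $-(R+B^\top PB)^{-1}B^\top PA$ lies in $\mathcal S$ and has cost-to-go matrix $P$. From every initial state, this gain minimizes the total noiseless cost over all input sequences.

### 2.2. Pareto Optimality and Linear Scalarization

For $w\in\mathbb R^m$, put $C_w=\sum_iw_iC_i$ and $\mathcal L_w=\sum_iw_i\mathcal L_i$. Call $w$ *admissible* if $C_w\succ0$. In that case, $P_w$ and $K_w$ denote the Riccati solution and optimal gain for $C_w$, and $V(w)=\mathcal L_w(K_w)=\sigma^2\operatorname{Tr}P_w$.

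The Pareto front $\mathsf{PF}$ consists of those $K\in\mathcal S$ for which no member of $\mathcal S$ is at least as good in all objectives and better in one. We use the following classical description, stated as Theorem 1 in Jadbabaie et al. (2024).

**Theorem 1.** *Under Assumption 1, $\mathsf{PF}=\{K_w:w\in\Delta\}$.*

**Definition 1** (Approximation error). The *two-sided error* and the *domination error* of a nonempty finite set $F\subset\mathcal S$ are

$$
\operatorname{err}(F)=\sup_{K\in\mathsf{PF}}\min_{K'\in F}\|\vec{\mathcal L}(K')-\vec{\mathcal L}(K)\|_\infty,
\qquad
\operatorname{err}_+(F)=\sup_{K\in\mathsf{PF}}\min_{K'\in F}\max_i\big(\mathcal L_i(K')-\mathcal L_i(K)\big).
$$

The quantity bounded in (1) is $\operatorname{err}$. The smaller quantity $\operatorname{err}_+$ does not penalize $K'$ for outperforming $K$ in an objective.

## 3. Main Results

**Algorithm.** Let $\nu(v)=\sum_i\max\{-v_i,0\}$ be the negative mass of $v$, and define

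$$
N_k=\{v\in\Delta:kv\in\mathbb Z^m\},\qquad
N_k^\pm=\Big\{v\in\tfrac1k\mathbb Z^m:\ \sum_iv_i=1,\ \nu(v)\le\tfrac1{2\kappa}\Big\}.
$$

Every $v\in N_k^\pm$ is admissible, since $C_v\succeq(1+\nu(v)-\kappa\nu(v))I\succeq I/2$. For $N=N_k$ or $N=N_k^\pm$, the algorithm solves one LQR problem per weight and returns $\mathcal K(N)=\{K_v:v\in N\}$. The numbers of solves satisfy

$$
|N_k|=\binom{m+k-1}{k}\le\min\{m^k,(k+1)^{m-1}\},\qquad |N_k^\pm|\le|N_{4k}|. \tag{2}
$$

For the last bound, encode each of the first $m-1$ coordinates $x$ of $kv$ by the nonnegative integer $2|x|-\mathbf 1\{x<0\}$. These integers determine $v$, and their sum is at most $2k\|v\|_1\le4k$.

**Uniform constants.** Set

$$
P_{\max}=\sup_{w\in\Delta}\|P_w\|,\qquad \bar V=\sup_{w\in\Delta}V(w),\qquad \Lambda=\kappa^2\bar V,\qquad \alpha_{m,k}=\min\Big\{\frac1{\sqrt k},\frac{\sqrt{\log m}}k\Big\}.
$$

Comparison with any fixed stabilizing gain shows that the suprema are finite. The constant $\Gamma$ in (1) is the maximum of $\kappa$, $1+P_{\max}$, $1+\sup_{w\in\Delta}\|K_w\|$, $1+\|A\|$, $1+\|B\|$, and $1+m\max_i\|R_i^{-1}\|$. Thus $\Lambda\le\sigma^2n\Gamma^3$.

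**Theorem 2.** *Under Assumption 1, for every $k\ge1$:*

*(a) $\operatorname{err}(\mathcal K(N_k))\le O(1)\,\Lambda\,\alpha_{m,k}$;*

*(b) $\operatorname{err}_+(\mathcal K(N_k))\le\Lambda/k$;*

*(c) $\operatorname{err}(\mathcal K(N_k^\pm))\le15\Lambda/k$.*

Parts (a) and (b) return only Pareto-optimal controllers. In part (c), a controller computed from a signed weight is stabilizing but need not be exactly Pareto optimal.

The dynamics disappear from the bounds when error is measured in relative terms. Indeed, $C_w\preceq\kappa C_i$ for $w\in\Delta$, so $\bar V\le\kappa\mathcal L_i(K)$ for all $i$ and all $K\in\mathcal S$. By part (c), $m^{O(\kappa^3/\epsilon)}$ solves give relative error $\epsilon\le1$ in every objective, whatever $A,B,n,d,\sigma$ are. With nonnegative weights, part (a) shows that $m^{O(\kappa^6/\epsilon^2)}$ solves suffice.

**Lower bounds.** Call an instance *unit-scale* if it satisfies Assumption 1 with $\kappa\le3$, $\bar V\le21$, and $n\le6m$. Such an instance has $\Lambda=O(1)$.

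**Theorem 3.**

*(a) For every $m$ there is a unit-scale instance on which, for every $k$, each $F\subset\mathcal S$ with $|F|<|N_k|$ has $\operatorname{err}_+(F)\ge c/k$.*

*(b) If $m>1024k^2$, then for each $N\subset\Delta$ with $|N|\le m^k$ there is a unit-scale instance with $\operatorname{err}(\mathcal K(N))\ge c\,\alpha_{m,k}$.*

*(c) For $m=2$, even $n$, and $k\ge\kappa\ge4$, there is an instance with $\Gamma\le\kappa+2$ and $\operatorname{err}(\mathcal K(N_k))\ge\sigma^2n\kappa^3/(144k)$.*

*(d) For every $m$ there is an instance with $\kappa=40m+1$ on which $\operatorname{err}(F)\le\bar V$ forces $|F|\ge2^m-1$.*

Part (a) covers any method of choosing controllers, including adaptive ones. Together with (2), it shows that Theorem 2(b) and (c) are optimal up to a constant factor on unit-scale instances. Part (b) matches Theorem 2(a), so negative weights give a real gain.

For $m=2$, the lattice $N_k$ is an $\ell_1$ $(1/k)$-net, and Lemma 2 below shows that every $\epsilon$-net has error at most $\Lambda\epsilon$. Part (c) therefore identifies $\sigma^2n\Gamma^3$ as the correct coefficient in (1). Part (d) shows that a bound polynomial in $m$ requires some control of $\kappa$.

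**Certainty-equivalent approximation.** Suppose only estimates $(\hat A,\hat B)$ are available. Hats denote quantities computed for these dynamics, and the algorithm returns $\hat{\mathcal K}(N_k)=\{\hat K_v:v\in N_k\}$. Errors are still measured on the true system.

**Theorem 4.** *Let Assumption 1 hold, and suppose $\|[\hat A-A,\ \hat B-B]\|\le\eta\le P_{\max}^{-3/2}/64$. Then $(\hat A,\hat B)$ is stabilizable, $\hat K_w\in\mathcal S$ for all $w\in\Delta$, and for every $k\ge1$,*

$$
\operatorname{err}(\hat{\mathcal K}(N_k))\le O(1)\,\Lambda\big(\alpha_{m,k}+P_{\max}^{3/2}\eta\big),
\qquad
\operatorname{err}_+(\hat{\mathcal K}(N_k))\le O(1)\,\Lambda\big(k^{-1}+P_{\max}^3\eta^2\big).
$$

Theorem 3 of Jadbabaie et al. (2024) asks for model accuracy of order $\epsilon$ to reach error of order $\epsilon$. For domination, accuracy of order $\sqrt\epsilon$ is enough. The single-objective quadratic rate does not give this directly, since it bounds only the weighted sum of the losses.

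*Proof Sketch.* Section 4.1 writes each scalarized problem as least squares over one affine set of closed-loop responses. The dynamics enter only through an orthogonal projection, so no stability margin is needed. Section 4.2 rounds an arbitrary weight to the lattice while controlling all the losses. Section 4.3 shows that model error changes the loss difference between two controllers in proportion to the distance between their responses. Section 5 combines these facts and constructs the hard instances.

## 4. Perturbation Theory for Closed-Loop Responses

**Notation.** Let $\mathcal H$ be the Hilbert space of square-summable sequences $z=(z_t)_{t\ge0}$ of $(n+d)\times n$ matrices, with $\langle z,z'\rangle=\sum_t\operatorname{Tr}(z_t^\top z'_t)$. Split $z_t$ into its first $n$ rows $X_t$ and its last $d$ rows $U_t$. Define

$$
\mathcal Z=\{z\in\mathcal H:X_0=\sigma I,\ X_{t+1}=AX_t+BU_t\text{ for all }t\}.
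$$

Let $\mathcal Z_0$ be the closed subspace defined in the same way with $X_0=0$, and let $\Pi$ be the orthogonal projection onto it.

The operator $M_w$ multiplies each $z_t$ on the left by $C_w$. We put $f_w(z)=\langle z,M_wz\rangle$ and $H_w=\Pi M_w|_{\mathcal Z_0}$. All three are linear in $w$, and a subscript $i$ stands for $e_i$. Both $M_i$ and $H_i$ are self-adjoint with spectrum in $[1,\kappa]$.

The *response* of $K\in\mathcal S$ is the element $z(K)\in\mathcal Z$ with $z(K)_t=\sigma\binom IK(A+BK)^t$. By Section 2.1, $\mathcal L_i(K)=f_i(z(K))$. Applying LQR optimality to each column shows that $z_w:=z(K_w)$ minimizes $f_w$ over $\mathcal Z$ for every admissible $w$.

### 4.1. Sensitivity to the Weights

**Lemma 1.** *Let $v,w$ be admissible, with $C_v\succeq\mu I$ for some $\mu>0$, and put $r=\Pi M_{v-w}z_w$. For all $z\in\mathcal Z$,*

$$
f_w(z)-V(w)=\langle z-z_w,M_w(z-z_w)\rangle. \tag{3}
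$$

*Moreover,*

$$
H_v(z_v-z_w)=-r,\qquad \|z_v-z_w\|\le\frac{\|r\|}\mu,\qquad f_v(z_w)-V(v)\le\frac{\|r\|^2}\mu. \tag{4}
$$

*Proof.* Optimality gives $\Pi M_wz_w=0$, and expanding $f_w$ around $z_w$ gives (3). Since also $\Pi M_vz_v=0$, we have $H_v(z_v-z_w)=-\Pi M_vz_w=-r$. By (3) for the weight $v$, $f_v(z_w)-V(v)=\langle r,H_v^{-1}r\rangle$. Both inequalities follow from $H_v\succeq\mu I$. $\square$

For $w\in\Delta$ we have $\|z_w\|^2\le V(w)\le\bar V$. The vectors $g_i=\Pi M_iz_w$ therefore satisfy

$$
\sum_jw_jg_j=0,\qquad \|g_i\|^2\le\Lambda,\qquad \|g_i-g_j\|^2\le\Lambda,\qquad \sum_jw_j\|g_j\|^2\le\kappa\bar V. \tag{5}
$$

Here we used $\|M_i-M_j\|\le\kappa$ and $M_j^2\preceq\kappa M_j$. In Lemma 1, $r=\sum_j(v_j-w_j)g_j$. For $v,w\in\Delta$, the identity $f_i(z_v)-f_i(z_w)=\langle z_v-z_w,M_i(z_v+z_w)\rangle$ and (4) give

$$
\|\vec{\mathcal L}(K_v)-\vec{\mathcal L}(K_w)\|_\infty\le2\sqrt\Lambda\,\|r\|. \tag{6}
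$$

**Lemma 2.** *For all $v,w\in\Delta$, $\|\vec{\mathcal L}(K_v)-\vec{\mathcal L}(K_w)\|_\infty\le\Lambda\|v-w\|_1$.*

*Proof.* The vector $v-w$ equals $\frac12\|v-w\|_1$ times a convex combination of vectors $e_i-e_j$. So $\|r\|\le\frac12\sqrt\Lambda\|v-w\|_1$ by (5), and (6) applies. $\square$

### 4.2. Rounding the Weights

When $m$ is much larger than $k$, a weight can be far from $N_k$ in $\ell_1$, and Lemma 2 is of no use. The next three lemmas exploit cancellation in $r$.

**Lemma 3** (Sampling). *For each $w\in\Delta$ there is $v\in N_k$ with*

$$
f_v(z_w)-V(v)\le\kappa\bar V/k,\qquad \|\vec{\mathcal L}(K_v)-\vec{\mathcal L}(K_w)\|_\infty\le2\Lambda/\sqrt k.
$$

*Proof.* Let $v$ be the empirical distribution of $k$ independent draws from $w$. By (5), $r$ is an average of $k$ independent centered vectors, and $\mathbb E\|r\|^2\le\kappa\bar V/k$. Choose an outcome with $\|r\|^2\le\kappa\bar V/k$, and apply (4) and (6). $\square$

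**Lemma 4** (Halving). *For each $w\in N_{2k}$ there is $v\in N_k$ with*

$$
\|\vec{\mathcal L}(K_v)-\vec{\mathcal L}(K_w)\|_\infty\le O(1)\,\Lambda\sqrt{\log m}/k.
$$

*Proof.* Write $w=\frac1{2k}\sum_{p=1}^k(e_{i_p}+e_{j_p})$. Any signs $\chi\in\{\pm1\}^k$ define a point

$$
v=w+\frac1{2k}\sum_p\chi_p(e_{i_p}-e_{j_p})\in N_k.
$$

With $a_p=g_{i_p}-g_{j_p}$ and $J_p=H_{i_p}-H_{j_p}$, we have

$$
r=\frac1{2k}\sum_p\chi_pa_p,\qquad H_v-H_w=\frac1{2k}\sum_p\chi_pJ_p.
$$

Put $h=z_v-z_w\in\mathcal Z_0$ and $y_i=H_w^{-1}g_i$. Then $\|y_i\|^2\le\langle y_i,H_wy_i\rangle\le\Lambda$. Expand $f_i$ around $z_w$, write $\langle g_i,h\rangle=\langle y_i,H_wh\rangle$, and use $H_vh=-r$. This gives the exact formula

$$
\mathcal L_i(K_v)-\mathcal L_i(K_w)=-2\langle y_i,r\rangle-2\langle(H_v-H_w)y_i,h\rangle+\langle h,M_ih\rangle. \tag{7}
$$

We choose signs that make all three terms small for every $i$. By (5) and $H_j^2\preceq\kappa H_j$,

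$$
\sum_p\|a_p\|^2\le4k\sum_jw_j\|g_j\|^2\le4k\kappa\bar V,
\qquad
\sum_p\|J_py_i\|^2\le4k\sum_jw_j\|H_jy_i\|^2\le4k\kappa\Lambda.
$$

Let $\lambda=2\sqrt{\log(12m)}$. In the Euclidean space $\operatorname{span}\{a_p\}\times\mathbb R^k$, consider the closed convex set of pairs $(x,\tau)$ such that, for all $i\in[m]$,

$$
|\langle y_i,x\rangle|\le\lambda\sqrt\Lambda,\qquad
\Big\|\sum_p\tau_pJ_py_i\Big\|\le2\lambda\sqrt{k\kappa\Lambda},\qquad
\Big\|\sum_p\tau_pa_p\Big\|\le4\sqrt{k\kappa\bar V}.
$$

For a standard Gaussian pair, each of the $2m$ constraints of the first two kinds fails with probability at most $\sqrt2/(12m)$, by Lemma 8. The last fails with probability at most $1/4$, by Markov's inequality. The set therefore has Gaussian measure greater than $1/2$, and so does its intersection with a large ball.

The vectors $\frac18(a_p/\sqrt\Lambda,\,e_p)$ have norm at most $\sqrt2/8<1/5$. By Lemma 7, some signed sum of them lies in the set. For these signs,

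$$
|\langle y_i,r\rangle|\le\frac{4\lambda\Lambda}k,\qquad
\|(H_v-H_w)y_i\|\le8\lambda\sqrt{\frac{\kappa\Lambda}k},\qquad
\|h\|\le\|r\|\le16\sqrt{\frac{\kappa\bar V}k}.
$$

Hence (7) has absolute value at most $(8\lambda+256\lambda+256)\Lambda/k$. $\square$

For the third argument, fix $K\in\mathcal S$. For admissible $v$, define

$$
\varphi(v)=\mathcal L_v(K)-V(v)\ge0,\qquad \delta_i(v)=\mathcal L_i(K_v)-\mathcal L_i(K).
$$

Note that $\sum_jv_j\delta_j(v)=-\varphi(v)$.

**Lemma 5** (Exchange). *If $v$ is admissible and $v'=v+(e_i-e_j)/k$ has $C_{v'}\succeq\mu I$ with $\mu>0$, then*

$$
\delta_i(v)-\delta_j(v)\le k\big(\varphi(v)-\varphi(v')\big)+\frac{\kappa^2\|z_v\|^2}{\mu k}. \tag{8}
$$

*Consequently, a minimizer $v$ of $\varphi$ over $N_k$ satisfies*

$$
\delta_i(v)\le\Lambda/k-\|z(K)-z_v\|^2\quad\text{for all }i. \tag{9}
$$

*Proof.* Linearity in the weights gives

$$
\varphi(v')-\varphi(v)=-\frac{\delta_i(v)-\delta_j(v)}k+\big(f_{v'}(z_v)-V(v')\big).
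$$

By (4), the last term is at most $\|(M_i-M_j)z_v\|^2/(\mu k^2)$. This proves (8).

Now let $v$ minimize $\varphi$ over $N_k$. If $v_j>0$, then $v'\in N_k$, and (8) gives $\delta_i(v)-\delta_j(v)\le\Lambda/k$. Averaging over $j$ with weights $v_j$ yields $\delta_i(v)+\varphi(v)\le\Lambda/k$. Finally, $\varphi(v)\ge\|z(K)-z_v\|^2$ by (3). $\square$

### 4.3. Sensitivity to the Dynamics

Identify a sequence with its power series in $\zeta$, so that $z(K)=\sigma\Phi_K$ with

$$
\Phi_K(\zeta)=\tbinom IK\big(I-\zeta(A+BK)\big)^{-1}.
$$

Let $\|\Psi\|_\infty=\sup_{|\zeta|\le1}\|\Psi(\zeta)\|$. By Parseval's identity, multiplying by an analytic $\Psi$ on either side increases the norm of a sequence by at most this factor. With $E=[\hat A-A,\ \hat B-B]$,

$$
I-\zeta(\hat A+\hat BK)=(I-\zeta E\Phi_K)\big(I-\zeta(A+BK)\big). \tag{10}
$$

If $K$ stabilizes both systems, it follows that

$$
\hat\Phi_K-\Phi_K=\zeta\hat\Phi_KE\Phi_K=\zeta\Phi_KE\hat\Phi_K. \tag{11}
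$$

**Lemma 6.** *Under the hypotheses of Theorem 4, $(\hat A,\hat B)$ is stabilizable, $\hat\Lambda\le2\Lambda$, and every gain in $\mathcal G=\{K_w,\hat K_w:w\in\Delta\}$ stabilizes both systems. For $K,K'\in\mathcal G$, put $\hat h=\hat z(K')-\hat z(K)$ and $\beta=128P_{\max}^{3/2}\eta\sqrt\Lambda$. Then, for all $i$,*

$$
\Big|\big[\mathcal L_i(K')-\mathcal L_i(K)\big]-\big[\hat{\mathcal L}_i(K')-\hat{\mathcal L}_i(K)\big]\Big|\le2\beta\|\hat h\|,
\qquad
|\mathcal L_i(K')-\mathcal L_i(K)|\le8\sqrt\Lambda\,\|\hat h\|. \tag{12}
$$

*Proof.* Apply Lemma 11 with $p=P_{\max}$. It shows that $K_w$ stabilizes the estimated system, with cost-to-go matrix at most $2P_w$ for the cost $C_w$. Hence $\hat P_w\preceq2P_w$ and $\hat\Lambda\le2\Lambda$.

Apply the lemma again with the two systems exchanged and $p=2P_{\max}$. It shows that $\hat K_w$ stabilizes the true system, with cost-to-go matrix at most $4P_w$. Thus every $K\in\mathcal G$ satisfies

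$$
\|z(K)\|,\ \|\hat z(K)\|\le2\sqrt{\bar V},\qquad \eta\|\Phi_K\|_\infty\le\theta:=16P_{\max}^{3/2}\eta\le\tfrac14.
$$

Write $z,z',\hat z,\hat z'$ for the four responses of $K$ and $K'$, and let $h=z'-z$. By (11), both $\|z-\hat z\|$ and $\|z'-\hat z'\|$ are at most $2\theta\sqrt{\bar V}$. Also by (11),

$$
(I-\zeta\Phi_{K'}E)\,\hat h\,(I-\zeta E\Phi_K)=z'(I-\zeta E\Phi_K)-(I-\zeta\Phi_{K'}E)z=h.
$$

So $\|h-\hat h\|\le3\theta\|\hat h\|$ and $\|h\|\le2\|\hat h\|$.

The difference of the two brackets in (12) equals

$$
\langle h-\hat h,M_i(z+z')\rangle+\langle\hat h,M_i(z+z'-\hat z-\hat z')\rangle.
$$

Its absolute value is at most $(12+4)\theta\sqrt\Lambda\|\hat h\|=2\beta\|\hat h\|$. The second claim follows from $\mathcal L_i(K')-\mathcal L_i(K)=\langle h,M_i(z+z')\rangle$. $\square$

## 5. Proofs of Main Results

*Proof of Theorem 2.* Let $K\in\mathsf{PF}$. By Theorem 1, $K=K_w$ for some $w\in\Delta$.

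**(a)** Lemma 3 gives the rate $k^{-1/2}$. For the other rate, choose $\ell$ with $2/\sqrt{2^\ell k}\le1/k$. Round $w$ to $N_{2^\ell k}$ by Lemma 3, and then apply Lemma 4 $\ell$ times to reach $N_k$. The total error is at most

$$
\frac\Lambda k+O(1)\Lambda\sqrt{\log m}\sum_{j\ge0}\frac1{2^jk}\le O(1)\frac{\Lambda\sqrt{\log m}}k.
$$

**(b)** This follows from (9).

**(c)** The losses of all Pareto-optimal controllers lie in $[0,\kappa\bar V]$. If $k<4\kappa$, this interval has length at most $4\Lambda/k$, so any point of $N_k\subset N_k^\pm$ will do. Assume $k\ge4\kappa$.

Let $v$ minimize $\varphi+(4\Lambda/k)\nu$ over $N_k^\pm$. By Lemma 3 the minimum is at most $\kappa\bar V/k$, so $\nu(v)\le1/(4\kappa)$. Every neighbor $v'=v+(e_i-e_j)/k$ has $\nu(v')\le\nu(v)+1/k\le1/(2\kappa)$, and so lies in $N_k^\pm$. Minimality then gives $\varphi(v)-\varphi(v')\le4\Lambda/k^2$.

The positive part of $v$ equals $(1+\nu(v))p$ for some $p\in\Delta$. Hence $V(v)\le f_v(z_p)\le\frac32\bar V$. Since $C_v\succeq I/2$, this gives $\|z_v\|^2\le3\bar V$. Now (8) with $\mu=1/2$ yields

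$$
\delta_i(v)-\delta_j(v)\le10\Lambda/k\quad\text{for all }i,j.
$$

Because $K_w$ minimizes $\mathcal L_w$, we have $\sum_jw_j\delta_j(v)\ge0$. Some $\delta_j(v)$ is therefore nonnegative, and all of them are at least $-10\Lambda/k$. In the other direction, $\sum_jv_j\delta_j(v)\le0$ and $\|v\|_1\le3/2$, so

$$
\delta_i(v)\le\sum_jv_j\big(\delta_i(v)-\delta_j(v)\big)\le15\Lambda/k.\qquad\square
$$

*Proof of Theorem 3.* Parts (a) and (b) use the inner product $(Y,Y')=\operatorname{Tr}(Y^\top Y')/q$ on $q\times q$ matrices, with norm $|\cdot|$. In both parts, $s=4k$.

**(a)** Take orthonormal diagonal sign matrices $T_1,\dots,T_m$ of size $q<2m$ from Lemma 10. In the instance of Lemma 12,

$$
\mathcal L_i(K_v)=c_i+\|v-e_i\|_2^2,
$$

and every stabilizing gain is weakly dominated by some $K_v$ with $v\in\Delta$. We may thus assume $F=\mathcal K(W)$, where $W\subset\Delta$ and $|W|<|N_k|$.

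Let $\epsilon=\operatorname{err}_+(F)$. Each $w\in\Delta$ has a representative $v\in W$ for which

$$
\omega_i:=\epsilon+\|w\|_2^2-\|v\|_2^2+2(v_i-w_i)\ge0\quad\text{for all }i.
$$

Averaging with weights $w_i$ gives

$$
0\le\sum_iw_i\omega_i=\epsilon-\|v-w\|_2^2. \tag{13}
$$

Suppose first that $m\ge6144k$. Lemma 9 provides at least $(m/(32k))^{2k}\ge(6m/k)^k\ge|N_k|$ sets. The uniform weights on these sets are more than $s^{-1/2}$ apart in $\ell_2$. Two of them share a representative, so (13) gives $2\sqrt\epsilon>s^{-1/2}$. That is, $\epsilon>1/(16k)$.

Suppose next that $m<6144k$, and consider weights with all $w_i\ge1/(2m)$. By (13), the mean $\bar\omega$ of the $\omega_i$ is at most $2\epsilon$. Since $v-w$ sums to zero, $2(v_i-w_i)=\omega_i-\bar\omega\ge-2\epsilon$. Thus $w$ lies in the simplex $\{x:\sum_ix_i=1,\ x_i\le v_i+\epsilon\text{ for all }i\}$, which is a translate of $-m\epsilon\Delta$.

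The weights under consideration form a translate of $\Delta/2$. Comparing $(m-1)$-dimensional volumes gives

$$
(2m\epsilon)^{-(m-1)}\le|W|<\binom{m-1+k}{m-1}\le\Big(e\Big(1+\frac{2k}m\Big)\Big)^{m-1}\le\Big(\frac{6146\,ek}m\Big)^{m-1}.
$$

Again $\epsilon\ge c/k$.

**(b)** Since $m>1024k^2$, Lemma 9 provides more than $m^k$ sets. A given $v\in\Delta$ satisfies $\sum_{j\in\Omega}|v_j-1/s|\le1/4$ for at most one of these sets $\Omega$. Otherwise its mass on the union of two of them would exceed $3/2-1/2=1$. So we can fix a set $\Omega$ of size $s$ with

$$
\sum_{j\in\Omega}|v_j-1/s|>1/4\quad\text{for every }v\in N. \tag{14}
$$

Let $b=\min\{s,\lfloor\frac12\log_2m\rfloor\}$, and partition $\Omega$ into at most $2s/b$ blocks of size at most $b$. Take the matrices $G_0$ and $G_j$, $j\in\Omega$, from Lemma 10. Their size is at most $2(s+1)2^b\le m$, because $s<\sqrt m/8$.

A *test matrix* is a sum $Y=b^{-1/2}\sum_j\pm G_j$ over one block, with any choice of signs. Anticommutation gives $Y^2\preceq I$. There are at most $s2^b<m/8$ test matrices. Apply Lemma 12 with the following choices:

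- $T_j=G_j$ for $j\in\Omega$;
- $T_i=(G_0+Y)/2$ at one further index $i$ for each test matrix $Y$;
- $T_i=0$ at all remaining indices, of which there is at least one.

Let $w$ be uniform on $\Omega$ and let $v\in N$. Put $Z=T_v-T_w$ and $\epsilon=\|\vec{\mathcal L}(K_v)-\vec{\mathcal L}(K_w)\|_\infty$. We have

$$
\mathcal L_i(K_v)-\mathcal L_i(K_w)=|T_v|^2-|T_w|^2-2(Z,T_i).
$$

Comparison with an index where $T_i=0$ shows that $|(Z,T_i)|\le\epsilon$ for all $i$. Using both $Y$ and $-Y$, we obtain $|(Z,G_0)|\le2\epsilon$ and $|(Z,Y)|\le2\epsilon$ for every test matrix.

Let $\mu$ be the mass of $v$ on the test indices. Then $(Z,G_0)=\mu/2$, so $\mu\le4\epsilon$. By (14), some block has $\sum_j|v_j-1/s|>b/(8s)$. For the test matrix on this block whose signs agree with those of $v_j-1/s$,

$$
2\epsilon\ge(Z,Y)\ge\frac{\sqrt b}{8s}-\frac\mu2.
$$

Therefore $\epsilon\ge\sqrt b/(32s)\ge c\,\alpha_{m,k}$, for every $v\in N$.

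**(c)** Take $n/2$ copies of the system in Lemma 13 with $a=\sqrt\kappa$, and let $Q_1=Q_2=I$, $R_1=I$, and $R_2=\kappa I$. That lemma gives $P_{\max}\le1+\kappa$ and $\|K_w\|\le\sqrt\kappa$, whence $\Gamma\le\kappa+2$. With $\varrho=1+(\kappa-1)w_2$,

$$
\mathcal L_2(K_w)=\frac{\sigma^2n}2\Big(2+\kappa\frac{\kappa+\varrho^2}{(1+\varrho)^2}\Big),
\qquad
\frac{d}{dw_2}\mathcal L_2(K_w)=-\sigma^2n\frac{\kappa(\kappa-1)(\kappa-\varrho)}{(1+\varrho)^3}.
$$

This loss is nonincreasing in $w_2$. For $w_2\le1/k$ we have $\varrho\le2$, and the slope has magnitude at least $\sigma^2n\kappa^3/72$. The loss at $w_2=1/(2k)$ thus differs from the loss at every lattice point by at least $\sigma^2n\kappa^3/(144k)$.

**(d)** Take $m$ copies of the system in Lemma 13 with $a=1$. Let $Q_i=I$ and $R_i=I+40m\,e_ie_i^\top$. With $\varrho_j=1+40mw_j$,

$$
\sigma^{-2}\mathcal L_i(K_w)=\sum_j\Big(2+\frac{1+\varrho_j^2}{(1+\varrho_j)^2}\Big)+\frac{40m}{(1+\varrho_i)^2},
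\qquad \bar V\le3m\sigma^2.
$$

The sum over $j$ lies in $[2m,3m]$. Let $w$ be uniform on a nonempty set $\Omega\subset[m]$. The last term then equals $10m$ for $i\notin\Omega$ and is below $m$ for $i\in\Omega$. The resulting $2^m-1$ loss vectors are more than $8m\sigma^2>2\bar V$ apart, so no controller is within $\bar V$ of two of them. $\square$

*Proof of Theorem 4.* The stability claims are part of Lemma 6.

For the two-sided bound, fix $v\in N_k$ and take $K=K_v$ and $K'=\hat K_v$ in (12). Average the first inequality with weights $v_i$. The true loss difference is nonnegative. The estimated difference is at most $-\|\hat h\|^2$, by (3) for the estimated system. Hence $\|\hat h\|\le2\beta$, and the second inequality gives

$$
\|\vec{\mathcal L}(\hat K_v)-\vec{\mathcal L}(K_v)\|_\infty\le16\beta\sqrt\Lambda=2^{11}\Lambda P_{\max}^{3/2}\eta.
$$

Theorem 2(a) and the triangle inequality give the first bound.

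For domination, let $K\in\mathsf{PF}$. This gain stabilizes the estimated system, so (9) applies to it there. We obtain $v\in N_k$ such that, with $\hat h=\hat z(\hat K_v)-\hat z(K)$,

$$
\hat{\mathcal L}_i(\hat K_v)-\hat{\mathcal L}_i(K)\le2\Lambda/k-\|\hat h\|^2\quad\text{for all }i.
$$

The negative term absorbs the first-order effect of the model error. Indeed, by (12),

$$
\mathcal L_i(\hat K_v)-\mathcal L_i(K)\le\frac{2\Lambda}k-\|\hat h\|^2+2\beta\|\hat h\|\le\frac{2\Lambda}k+\beta^2=\Lambda\Big(\frac2k+2^{14}P_{\max}^3\eta^2\Big).\qquad\square
$$

## 6. Conclusion

At fixed conditioning and fixed relative accuracy, the Pareto front of multi-objective LQR can be approximated with polynomially many solves in the number of objectives, however poor the stability margins are. A fixed lattice attains the optimal tradeoff between size and error, provided small negative weights are allowed or error is measured by domination. Two questions remain. Our lower bounds treat $m$ and $\kappa$ separately, and we have not determined the best power of $\kappa$ in the exponent of $m^{O(\kappa^3/\epsilon)}$. We also do not know whether an adaptive choice of nonnegative weights can attain the two-sided rate of Theorem 2(c) with as few solves.

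## Appendix A. Auxiliary Lemmas and Omitted Proofs

### A.1. Vector and Matrix Properties

**Lemma 7** (Banaszczyk 1998). *Let $u_1,\dots,u_k$ have norm at most $1/5$ in a finite-dimensional Euclidean space. Every convex body of standard Gaussian measure at least $1/2$ contains $\sum_p\chi_pu_p$ for some $\chi\in\{\pm1\}^k$.*

**Lemma 8.** *If $G$ is a centered finite-dimensional Gaussian vector with $\mathbb E\|G\|^2\le a^2$, then $\Pr(\|G\|>\lambda a)\le\sqrt2\,e^{-\lambda^2/4}$ for $\lambda>0$.*

*Proof.* After diagonalizing the covariance, $\|G\|^2/a^2$ is at most a convex combination of squared standard normal variables. Jensen's inequality gives $\mathbb E\exp(\|G\|^2/(4a^2))\le\sqrt2$. Apply Markov's inequality. $\square$

**Lemma 9** (Gilbert–Varshamov). *If $m\ge s=4k$, there are at least $(m/(32k))^{2k}$ subsets of $[m]$ of size $s$ whose pairwise intersections have size less than $s/2$.*

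*Proof.* Let $a=\lfloor m/s\rfloor\ge m/(8k)$. A Hamming ball of radius $s/2$ in $[a]^s$ has at most $2^sa^{s/2}$ elements. Greedy selection therefore gives at least $(a/4)^{s/2}$ words at pairwise distance greater than $s/2$. Take their graphs in $[s]\times[a]$, and embed this product in $[m]$. $\square$

**Lemma 10.** *For each $\ell\ge1$ there are $\ell$ diagonal sign matrices of size less than $2\ell$ that are orthonormal for the normalized trace inner product. Moreover, let a set $\Omega$ of size $s$ be partitioned into blocks of size at most $b$. Then there are orthonormal symmetric matrices $G_0$ and $G_j$, $j\in\Omega$, of size at most $2(s+1)2^b$, such that each squares to $I$ and distinct members of a block anticommute.*

*Proof.* For the first claim, use rows of a Sylvester–Hadamard matrix as diagonals. For the second, take $s+1$ such matrices $D_0$ and $D_j$, $j\in\Omega$. The Jordan–Wigner matrices

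$$
\gamma_p=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(p-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(b-p)},\qquad p\in[b],
$$

are symmetric, square to $I$, and anticommute pairwise. Put $G_0=D_0\otimes I$ and $G_j=D_j\otimes\gamma_{p(j)}$, where $p(j)$ is the position of $j$ in its block. $\square$

### A.2. LQR Properties

**Lemma 11.** *Let $C=\operatorname{diag}(Q,R)\succeq I$, and let $K\in\mathcal S$ have cost-to-go matrix $P\preceq pI$. Then $\|\Phi_K\|_\infty\le2p^{3/2}$. If $\|E\|\le\eta$ and $2p^{3/2}\eta<1$, then $K$ stabilizes $(\hat A,\hat B)$, with cost-to-go matrix at most $(1-2p^{3/2}\eta)^{-2}P$.*

*Proof.* With $L=A+BK$, we have $L^\top PL\preceq P-I\preceq(1-1/p)P$. Hence

$$
\big\|C^{1/2}\tbinom IKL^t\big\|^2\le\|(L^t)^\top PL^t\|\le p(1-1/p)^t.
$$

Summing square roots over $t$ gives $\|\Phi_K\|_\infty\le\|C^{1/2}\Phi_K\|_\infty\le2p^{3/2}$.

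If $2p^{3/2}\eta<1$, both factors in (10) are invertible for $|\zeta|\le1$, which proves stability. For $x\in\mathbb R^n$, equation (11) and $C\succeq I$ give, in the $\ell_2$ norm of sequences,

$$
\|C^{1/2}\hat\Phi_Kx\|\le\|C^{1/2}\Phi_Kx\|+2p^{3/2}\eta\,\|C^{1/2}\hat\Phi_Kx\|.
$$

The squares of $\|C^{1/2}\Phi_Kx\|$ and $\|C^{1/2}\hat\Phi_Kx\|$ are the two costs-to-go from $x$. Rearranging completes the proof. $\square$

**Lemma 12.** *Let $T_1,\dots,T_m$ be symmetric $q\times q$ matrices with $\|T_i\|\le1$, and put $T_v=\sum_iv_iT_i$. There is an instance satisfying Assumption 1, with $n=3q$, $\kappa\le3$, and $\bar V\le21$, in which*

$$
\mathcal L_i(K_v)=c_i+|T_v-T_i|^2\qquad(v\in\Delta)
$$

*for constants $c_i$. Every $K\in\mathcal S$ is weakly dominated by some $K_v$ with $v\in\Delta$.*

*Proof.* Let $\sigma^2=3/q$, $x=(x^1,x^2,x^3)\in\mathbb R^{3q}$, and $u\in\mathbb R^q$. The dynamics are

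$$
x^1_{t+1}=\xi^1_t,\qquad x^2_{t+1}=x^1_t+\xi^2_t,\qquad x^3_{t+1}=u_t+\xi^3_t.
$$

The $i$th stage cost is $\|x\|^2+\|u\|^2+\|x^3-T_ix^2\|^2$, so $I\preceq C_i\preceq3I$. Every gain of the form $(K^1,0,0)$ gives a nilpotent closed loop.

Let $K=(K^1,K^2,K^3)\in\mathcal S$. In stationarity, $x^1$ is independent of $(x^2,x^3)$. Writing $\psi=\mathbb E\|K^2x^2+K^3x^3\|^2$, we find

$$
\mathbb E\|u\|^2=3|K^1|^2+\psi,\qquad \mathbb E\|x\|^2=12+\mathbb E\|u\|^2,
$$

$$
\mathbb E\|x^3-T_ix^2\|^2=\mathbb E\|u\|^2-6(K^1,T_i)+6|T_i|^2+3.
$$

Adding these gives

$$
\mathcal L_i(K)=15+5|T_i|^2+|3K^1-T_i|^2+3\psi.
$$

The state covariance is positive definite, so $\psi=0$ exactly when $K^2=K^3=0$. Hence $K_v=(T_v/3,0,0)$, and $\bar V\le\max_i\mathcal L_i(0)\le21$. Finally, projecting $3K^1$ onto the convex hull of the $T_i$ does not increase its distance to any $T_i$. This proves the domination claim. $\square$

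**Lemma 13.** *Consider the system $x^1_{t+1}=\xi^1_t$, $x^2_{t+1}=ax^1_t+u_t+\xi^2_t$, with scalar coordinates and cost $Q=I$, $R=\varrho>0$. Its Riccati solution is $\operatorname{diag}(1+a^2\varrho/(1+\varrho),\,1)$, and its optimal input is $u=-ax^1/(1+\varrho)$. In stationarity,*

$$
\mathbb E\|x\|^2=\sigma^2\Big(2+\frac{a^2\varrho^2}{(1+\varrho)^2}\Big),\qquad \mathbb Eu^2=\frac{\sigma^2a^2}{(1+\varrho)^2}.
$$

*For a direct sum of such systems, the Riccati solution and the optimal gain are block diagonal, and the costs add.*

*Proof.* With the stated matrix as terminal cost, the Bellman step minimizes $\|x\|^2+\varrho u^2+(ax^1+u)^2$. This gives the stated input and returns the same matrix. The moments follow by substitution. The last claim follows from uniqueness of the Riccati solution. $\square$
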